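# Noise-Independent Global Convergence of KL-Proximal Transport for Interacting Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering interacting particles between two observed distributions leads to an entropy-regularized quadratic optimal transport (OT) problem. Constructive CytoBridge (CCB) solves it by KL-proximal updates, which reach a KKT point for small steps and a global minimizer when the objective is convex. Small noise can destroy convexity, and it makes such steps slow. Here we prove guarantees that do not depend on the noise. For strongly twisted costs and a source with finite Fisher information, an entropic plan responds to a change of cost with a Lipschitz constant independent of the regularization. The target may be any compactly supported law. Below an explicit interaction threshold, the possibly nonconvex problem therefore has exactly one KKT point, and the updates reach the global minimizer at a noise-independent linear rate. The threshold is sharp, including its constant. We prove corresponding results when the conditional paths are optimized together with the plan. For empirical marginals, every KKT point is globally optimal up to the $W_1$ sampling error of the source, however small the noise.

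## 1 Introduction

Trajectory inference recovers the motion of a population from unpaired snapshots. When particles interact, the cost of one path depends on all the others. CCB (Anonymous, 2027) reduces this control problem to a quadratic OT problem with interaction matrix $Q$ and entropy weight $2\nu$, where $\nu$ is the diffusion strength. Its convergence theorem, Proposition 2, concerns finite marginals and fixed conditional paths. It shows that KL-proximal updates with step size $\tau<1/\|Q\|_{\rm op}$ converge to a KKT point, which is a global minimizer if the objective is convex.

Both conclusions weaken as $\nu\to0$. The entropy guarantees convexity only against interactions of order $\nu$. Moreover, one update replaces only a fraction $2\nu\tau/(1+2\nu\tau)$ of the effective cost, so a bounded $\tau$ can require order $1/\nu$ updates. This regime matters in practice, since CCB uses values of $\nu$ as small as $10^{-3}$.

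Here we show that regularity of one marginal removes both restrictions. Standard analyses measure the curvature of the entropy by Pinsker's inequality, which ignores the transport cost. We instead use the fact that a particle's destination, given its starting point, has average variance $O(\nu)$. This cancels the factor $1/\nu$ in the sensitivity of an entropic plan.

Our main contributions are:

- We prove a noise-independent response inequality for entropic plans, and for Schrödinger bridges with potentials (Proposition 1).
- We replace the step condition by $\tau^{-1}>C\nu$, and convexity by an interaction threshold that does not involve $\nu$. Below the threshold, we obtain global linear convergence (Theorem 1).
- We transfer global optimality to empirical marginals (Theorem 2). For fixed paths, we show that the threshold and the order of the sampling error are sharp (Proposition 2).

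## 2 Related Work and Preliminaries

### 2.1 Related Work

**Entropic quadratic OT.** Repeated linearization followed by Sinkhorn scaling is standard for Gromov–Wasserstein problems (Peyré et al., 2016). Global guarantees are available for convex objectives (Aubin-Frankowski et al., 2022; Kazeykina et al., 2025) and for large regularization $\varepsilon$ (Rioux et al., 2024). Houry et al. (2026a) prove descent at every $\varepsilon$ for a class of concave quadratic terms. Marks et al. (2026) bound the best stationarity residual of an averaged scheme with averaging weight $O(\varepsilon)$. They also give a dual method whose outer rate is free of $\varepsilon$, although its inner solves are not. Houry et al. (2026b) reach a $\delta$-critical plan in $\widetilde O(\varepsilon^{-1}\delta^{-2})$ transport solves, and acceleration can save a factor $\varepsilon^{-1/2}$. These recent results need less regularity than ours, but certify stationarity. We know of no earlier global linear rate for nonconvex problems of this kind that is uniform in $\varepsilon$.

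**Interacting Schrödinger bridges.** Chen (2021) applies KL-proximal updates to discretized path measures and obtains a sublinear guarantee. Eldesoukey et al. (2026) prove local convergence of a generalized Sinkhorn algorithm. Both place the interaction in the dynamics. We follow CCB and place it in the action.

**Stability of transport plans.** Chewi & Pooladian (2023) use the identity between conditional covariances and Hessians of entropic potentials. Integrated control of the second derivatives of convex potentials underlies work of Carlier et al. (2023) and Delalande & Mérigot (2023). Our variance estimate combines these two ideas. Peyré et al. (2026) study the second-order dependence of OT on its cost for inverse problems. To change marginals, we use the gluing argument of Eckstein & Nutz (2022).

### 2.2 Entropy-Regularized Quadratic OT

Write $\varepsilon=2\nu$ and $\langle u,P\rangle=\int u\,dP$. The variance of a vector is the trace of its covariance. Let $\mu_0\in\mathcal P_2(\mathbb R^d)$, and let $\mu_1$ be any law on a compact set $\mathcal Y\subset\{|y|\le R\}$.

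We consider laws of endpoint pairs $z=(X,Y)$, or of continuous paths $\omega$ from $X$ to $Y$. Under the reference law $P^{\rm ref}$, the endpoints $X\sim\mu_0$ and $Y\sim\mu_1$ are independent. For paths, we write
$$\omega_t=(1-t)X+tY+\sqrt\varepsilon\,\beta_t,$$
and under $P^{\rm ref}$ the process $\beta$ is an independent standard Brownian bridge. A law is *feasible* if it has endpoint marginals $\mu_0,\mu_1$ and finite entropy relative to $P^{\rm ref}$. For a cost $c$ and a symmetric kernel $Q$, we minimize
$$F(P)=\varepsilon\,\mathrm{KL}(P\mid P^{\rm ref})+\langle c,P\rangle-\tfrac12\langle QP,P\rangle,\qquad QP=\int Q(\cdot,z')P(dz'). \tag{1}$$

We use the following existence result (Nutz, 2022; Nutz & Wiesel, 2022). If a measurable endpoint cost satisfies $|\tilde c(x,y)|\le C(1+|x|^2)$, there are $f\in L^1(\mu_0)$ and $g\in L^1(\mu_1)$ for which $e^{(f(x)+g(y)-\tilde c)/\varepsilon}\mu_0\otimes\mu_1$ is a coupling of $\mu_0,\mu_1$. For every field $h$ considered below, it applies to $\tilde c=-\varepsilon\log\mathbb E^{\rm ref}[e^{(h-c)/\varepsilon}\mid X,Y]$. It yields a feasible law
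$$S(h)=e^{(f(X)+g(Y)+h-c)/\varepsilon}P^{\rm ref}.$$
Taking logarithms gives, for feasible $P$,
$$\varepsilon\,\mathrm{KL}(P\mid P^{\rm ref})+\langle c-h,P\rangle=\varepsilon\,\mathrm{KL}(P\mid S(h))+\text{const}(h). \tag{2}$$
A *KKT point* is a feasible law with $P=S(QP)$. On finite supports this is the usual KKT system.

### 2.3 The KL-Proximal Update

For $\tau\in(0,\infty]$, the update is
$$P_{k+1}=\operatorname*{arg\,min}_{P\text{ feasible}}\Big\{\varepsilon\,\mathrm{KL}(P\mid P^{\rm ref})+\langle c-QP_k,P\rangle+\tau^{-1}\mathrm{KL}(P\mid P_k)\Big\}. \tag{3}$$
Put $\gamma=1/(\varepsilon\tau)$ and $\alpha=1/(1+\gamma)$. If $P_0=S(h_0)$, then (2) shows that
$$P_k=S(h_k),\qquad h_{k+1}=h_k-\alpha r_k,\qquad r_k=h_k-QP_k. \tag{4}$$
When $h_0=Qm_0$ for a feasible law $m_0$, we have $h_k=Qm_k$ with $m_{k+1}=(1-\alpha)m_k+\alpha P_k$. The sequence $m_k$ is the averaged scheme of Marks et al. (2026).

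## 3 Convergence Uniformly in the Noise

### 3.1 Fixed and Optimized Conditional Paths

We treat two settings. Each has a convex class $\mathcal H$ of fields containing every $QP$, a seminorm $\|\cdot\|$ on fields, and a seminorm $\|\cdot\|_*$ on differences of laws.

**Setting F: fixed paths.** Here (1) is CCB's static problem. Assume that $c$, $Q$ and their $x$-gradients are continuous on their domains, with at most quadratic growth. Fix $\sigma>0$ and $D<\infty$. Let $\mathcal H$ consist of the fields on $\mathbb R^d\times\mathcal Y$ with this regularity for which $\Xi=\nabla_x(h-c)$ satisfies
$$\big(\Xi(x,y)-\Xi(x,\bar y)\big)\cdot(y-\bar y)\ge\sigma|y-\bar y|^2,\qquad |\Xi(x,y)-\Xi(x,\bar y)|\le D. \tag{5}$$
The first inequality is a strong twist condition, which the quadratic cost satisfies with $\sigma=1$. We assume that $Q(\cdot,z')\in\mathcal H$ for every $z'$, and that
$$|Q(z,z')-Q(\bar z,z')-Q(z,\bar z')+Q(\bar z,\bar z')|\le\bar\ell\,|z-\bar z|\,|z'-\bar z'|.$$
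Let $\ell\le\bar\ell$ be a constant for which this holds when only the target coordinates vary. Set
$$\|u\|=\sup_x\mathrm{Lip}\big(u(x,\cdot)\big),\qquad \|\delta\|_*=\sup\{\langle u,\delta\rangle: u\text{ bounded and measurable},\ \|u\|\le1\}.$$

**Setting J: jointly optimized paths.** Let
$$c(\omega)=\tfrac12|X-Y|^2-\int_0^1V(\omega_t)\,dt,\qquad Q(\omega,\omega')=\int_0^1W(\omega_t,\omega'_t)\,dt.$$
By the entropy chain rule, (1) is CCB's endpoint-conditioned action. The same rule splits (3) into a proximal update of each conditional path, followed by CCB's plan update with the resulting minimal values as costs.

Assume that $V$ and the symmetric potential $W$ are $C^2$, with bounded first and second derivatives. Let $L$ and $\kappa$ bound the gradient and the Hessian operator norm of $V+W(\cdot,x')$, uniformly in $x'$. Let $\ell=\bar\ell$ bound $\|\nabla_x\nabla_{x'}W\|_{\rm op}$. For fields $u=\int_0^1u_t(\omega_t)dt$ and time marginals $\rho_t,\rho_t'$, set
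$$\|u\|=\int_0^1\mathrm{Lip}(u_t)\,dt,\qquad \|P-P'\|_*=\sup_tW_1(\rho_t,\rho'_t).$$
The class $\mathcal H$ consists of the fields $h$ for which $U_t=V+h_t$ is $C^2$ in space, with $\|\nabla^2U_t\|_{\rm op}\le\kappa$ and $\int_0^1\mathrm{Lip}(U_t)dt\le L$. We require $U$ to be measurable, with $U_t(0)$ and $\mathrm{Lip}(U_t)$ bounded in $t$.

**Interaction constants.** Let $\delta$ be a difference of two laws with finite second moments and the same endpoint marginals. In both settings,
$$|\langle u,\delta\rangle|\le\|u\|\|\delta\|_*,\qquad \|Q\delta\|\le\ell\|\delta\|_*,\qquad -\ell_-\|\delta\|_*^2\le\langle Q\delta,\delta\rangle\le\ell_+\|\delta\|_*^2 \tag{6}$$
for constants $\ell_\pm\in[0,\ell]$. The choice $\ell_\pm=\ell$ is always valid. If the interaction term of (1) is convex we may take $\ell_+=0$, and if it is concave we may take $\ell_-=0$.

### 3.2 A Noise-Independent Response Inequality

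Suppose that $\mu_0$ has a weakly differentiable density with finite Fisher information $I=\int|\nabla\log\mu_0|^2d\mu_0$. Define
$$M=\sup_{X\sim\mu_0,\ Y\sim\mu_1}\mathbb E\big[-\nabla\log\mu_0(X)\cdot Y\big]\le\sqrt{I\,\mathrm{Var}(\mu_1)}.$$
The bound holds because the score has mean zero. It can be far from tight. For a standard Gaussian source and a target with $m$ atoms, the Gaussian maximal inequality gives $M\le R\sqrt{2\log m}$ in every dimension.

**Proposition 1 (Response inequality).** For every $\nu>0$ and all $h,h'\in\mathcal H$,
$$\|S(h)-S(h')\|_*^2\le\Gamma\,\langle h-h',S(h)-S(h')\rangle, \tag{7}$$
where
$$\Gamma=\frac M\sigma\quad\text{in Setting F},\qquad \Gamma=2\cosh^2(\sqrt\kappa)\Big(M+L\sqrt I+\frac{d(1+\kappa)}2\Big)\quad\text{in Setting J}.$$
In particular, $\|S(h)-S(h')\|_*\le\Gamma\|h-h'\|$.

Appendices A.2–A.4 contain the proof. Setting J needs no twist condition and no smallness of the potentials.

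### 3.3 Global Linear Convergence

Enlarging the constants if necessary, assume $\ell,\Gamma>0$. Put
$$\varrho=\ell\Gamma,\qquad \varrho_\pm=\ell_\pm\Gamma,\qquad q=1-\alpha(1-\varrho).$$

**Theorem 1 (Noise-independent convergence).** Consider either setting with $\Gamma$ from Proposition 1, or with any other constant satisfying (7). Start from $h_0\in\mathcal H$ with $\|r_0\|<\infty$.

**(a)** Suppose that $\tau^{-1}>\nu\varrho_-$. Define
$$\lambda=\frac{\alpha(\gamma-\varrho_-/2)}{\varrho^2}>0,\qquad E_k=F(P_k)-\min F+\lambda\Gamma\|r_k\|^2.$$
Then $F(P_k)$ is nonincreasing and $E_{k+1}\le E_k-\alpha\lambda\Gamma\|r_k\|^2$. For fixed paths and finite supports, $P_k$ converges to a KKT point.

**(b)** Suppose that $\varrho_+<1$. Then there is exactly one KKT point $P^\star$, and it is the global minimizer. For $h\in\mathcal H$, $P=S(h)$ and $r=h-QP$,
$$\max\Big\{F(P)-F(P^\star),\ \ \varepsilon\,\mathrm{KL}(P\mid P^\star),\ \ \Gamma^{-1}\|P-P^\star\|_*^2\Big\}\le\frac{\Gamma\|r\|^2}{(1-\varrho_+)^2}. \tag{8}$$
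With a step size as in (a),
$$E_k\le\Big(1-\frac{\alpha\lambda}{\lambda+(1-\varrho_+)^{-2}}\Big)^kE_0.$$

**(c)** If $\varrho<1$, then $\|r_k\|\le q^k\|r_0\|$ for every $\tau\in(0,\infty]$.

Appendix A.5 contains the proof. The start $h_0=QP^{\rm ref}$ gives $\|r_0\|\le2R\ell$ in Setting F and $\|r_0\|\le2L$ in Setting J. Hence, if $\varrho_+<1$ and $\tau$ is a suitable multiple of $1/\nu$, accuracy $\eta$ requires $O(\log(1/\eta))$ transport solves, uniformly in $\nu$.

**Comparison with CCB.** The proof also applies to arbitrary finite matrices $c,Q$, with $\mathcal H$ the set of all matrices. Take the supremum and $\ell^1$ norms in (6). Pinsker's inequality then gives (7) with $\Gamma=1/(2\nu)$. Part (a) recovers CCB's convergence statement under the weaker condition $\tau^{-1}>\frac12\max|Q_{ij,kl}|$. Proposition 1 replaces this value of $\Gamma$ by one that stays bounded as $\nu\to0$.

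**Fixed Brownian paths.** Let $V,W$ be $C^2$ with bounded Hessians. Suppose that $\nabla_x^2(V+W(\cdot,x'))\succeq-\kappa\,\mathrm{Id}$ and $\|\nabla_x\nabla_{x'}W\|_{\rm op}\le\ell_W$. Differentiating the path costs, and using $\int_0^1t(1-t)dt=1/6$ and $\int_0^1t^2dt=1/3$, gives $\sigma=1-\kappa/6$ and $\ell=\ell_W/3$. Thus part (c) applies at every noise level whenever
$$2\ell_W\sqrt{I\,\mathrm{Var}(\mu_1)}+\kappa<6.$$

### 3.4 Empirical Marginals

The target in Proposition 1 may already be discrete. We now replace the source by any $\widehat\mu_0\in\mathcal P_2(\mathbb R^d)$, such as an empirical measure, and put $w=W_1(\widehat\mu_0,\mu_0)$. Hats refer to the problem with marginals $(\widehat\mu_0,\mu_1)$. The algorithm does not need to know $\mu_0$.

Let $\mathsf d=W_1$ in Setting F, and let $\mathsf d(P,P')^2=\int_0^1W_1(\rho_t,\rho_t')^2dt$ in Setting J.

**Theorem 2 (Global optimality from samples).** Let $I<\infty$, $\nu\le1$ and $w\le1$. The constants $C$ below depend only on $d,R,I$ and the constants in Sections 3.1–3.2. They do not depend on $\nu,\tau,k$ or the numbers of atoms.

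**(a)** If $\varrho_+<1$, every KKT point $\widehat P$ satisfies
$$\widehat F(\widehat P)-\min\widehat F\le Cw,\qquad \mathsf d(\widehat P,P^\star)\le C\sqrt w.$$

**(b)** If $\varrho<1$ and $h_0=Q\widehat P^{\rm ref}$, then for every $\tau\in(0,\infty]$,
$$\widehat F(\widehat P_k)-\min\widehat F\le C(q^{2k}+w).$$

**(c)** Inequality (7) holds for $\widehat S$ with
$$\widehat\Gamma=\Gamma+C\big(\sqrt{w/\nu}+w/\nu^2\big).$$

Appendix A.6 contains the proof. If $\varrho_+<1$ and $w/\nu^2$ is small enough, part (c) makes Theorem 1 applicable to the finite problem with $\ell_+\widehat\Gamma<1$. That problem then has a unique KKT point, and the updates converge linearly to its exact global minimizer. Parts (a) and (b) require no relation between $w$ and $\nu$.

## 4 Evaluation on a Solvable Model

### 4.1 The Model

Let $d=2$, and let $\mu_1$ be uniform on $\mathcal Y=\{\pm e_1\}$. Under $\mu_0$, the coordinate $x_1$ has density $\frac12e^{-|x_1|}$, and $x_2\sim\mathcal N(0,T^2)$ is independent of it. Set
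$$\phi(x,y)=y_1\tanh x_2,\qquad c=\tfrac12|x-y|^2-b\phi,\qquad Q(z,z')=a\,\phi(z)\phi(z').$$
This is Setting F with $\sigma=M=\Gamma=1$, $\varrho=|a|$ and $\varrho_\pm=\max(\pm a,0)$. Also $I\,\mathrm{Var}(\mu_1)=1+T^{-2}$.

CCB's Gaussian paths realize this model. Embed the plane in $\mathbb R^3$, shift each Brownian bridge by $t(1-t)\phi(z)e_3$, and take $V(x)=6bx_3$ and $W(x,x')=30ax_3x_3'$. The extra path cost $\phi^2/6$ depends only on the source point, so it is constant over couplings.

### 4.2 The Threshold and the Sampling Error Are Sharp

**Proposition 2 (Sharpness).** There is a number $\chi=\chi(\nu,T)$, tending to $1$ as $\nu\to0$ and $T\to\infty$, for which the following hold.

**(a)** Let $0<a<1$ and $b=0$. Then $F$ is nonconvex for all small $\nu$, although Theorem 1(c) applies. The linearized update at $P^\star$ has factor $1-\alpha(1-a\chi)$, so $q$ cannot be improved.

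**(b)** Let $a\chi>1$. There are $b>0$ and $h_0\in\mathcal H$ such that, for every $\tau$, the updates converge to a KKT point that is not a global minimizer.

**(c)** Let $a<0$ and $b=0$. The unique KKT point is repelling if $\tau^{-1}<\nu(\varrho_-\chi-1)$.

**(d)** Let $0<a<1$ and $b=0$. There are $c_0>0$ and sources $\widehat\mu_0$ with arbitrarily small $w>0$ such that, for all small enough $\nu$, some KKT point has optimality gap at least $c_0w$.

Appendix A.7 contains the proof. By (b), the threshold $1$ in Theorem 1(b) cannot be replaced by any larger number, even if $M$ is replaced by $\sqrt{I\,\mathrm{Var}(\mu_1)}$. By (c), the step condition is asymptotically sharp as $\varrho_-\to\infty$.

## 5 Conclusion and Limitations

One regular marginal gives entropic quadratic OT a form of curvature that survives as the noise vanishes. This permits steps of order $1/\nu$, and it yields global linear convergence without convexity below an interaction threshold.

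Our rates count exact transport solves, whose individual cost still depends on $\nu$. Setting J optimizes over all path laws, so it does not cover neural parameterization error, Monte Carlo error or sparse pruning. Its constant $\Gamma$ is not claimed to be sharp. The threshold restricts the nonconvex part of the interaction, and we do not claim that CCB's experiments satisfy it. Finally, the sampling error $w$ decays slowly in high dimension.

## A Proofs and Technical Details

### A.1 Basic Identities and Existence of Minimizers

Let $P=S(h)$ and $r=h-QP$. For feasible $P'$, put $\delta=P'-P$. Expanding the quadratic term and using (2) gives
$$F(P')-F(P)=\varepsilon\,\mathrm{KL}(P'\mid P)+\langle r,\delta\rangle-\tfrac12\langle Q\delta,\delta\rangle. \tag{9}$$
If $P'=S(h')$, two applications of (2) give
$$\langle h'-h,\delta\rangle=\varepsilon\,\mathrm{KL}(P'\mid P)+\varepsilon\,\mathrm{KL}(P\mid P'). \tag{10}$$

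A minimizer of $F$ exists. In Setting F, the couplings form a weakly compact set and the entropy is lower semicontinuous. The other terms are continuous because the marginals are fixed and have finite second moments.

In Setting J, the entropy inequality and the Gaussian tail of $\|\beta\|_\infty$ give $\mathbb E_P\|\beta\|_\infty^2\le C(1+H)$, where $H=\mathrm{KL}(P\mid P^{\rm ref})$. The potentials grow at most linearly, so $F\ge\varepsilon H-C\sqrt{1+H}$. A minimizing sequence therefore has bounded entropy. It is tight, its potential terms are uniformly integrable, and lower semicontinuity applies again.

Every minimizer $P$ is a KKT point. Indeed, put $P'=S(QP)$. Convexity of the entropy and (2) give
$$F(P+s(P'-P))-F(P)\le-s\varepsilon\,\mathrm{KL}(P\mid P')+O(s^2),$$
which forces $P=P'$.

### A.2 Proof of Proposition 1: Reduction to Conditional Variances

In both settings, $\|\delta\|_*$ is a supremum of $\langle u,\delta\rangle$ over bounded test functions. In Setting F these satisfy $\|u\|\le1$. In Setting J they are $u=\varphi(\omega_t)$ with $\varphi$ bounded and $1$-Lipschitz. We show that (7) follows if
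$$\mathbb E_{S(h)}\mathrm{Var}(u\mid X)\le\varepsilon\Gamma \tag{11}$$
for all such $u$ and all $h\in\mathcal H$.

Consider two probability densities $p,p'$, and put $\bar p=(p+p')/2$ and $j=\mathrm{KL}(p\mid p')+\mathrm{KL}(p'\mid p)$. The logarithmic mean is at most the arithmetic mean, so $\int(p-p')^2/\bar p\le j$. Let $\Delta=\int u(p'-p)$, and let $\bar v$ be the average of the variances of $u$ under $p$ and $p'$. Cauchy–Schwarz gives
$$\Delta^2\le j\,\mathrm{Var}_{\bar p}(u)=j(\bar v+\Delta^2/4),\qquad \Delta^2\le j\|u\|_\infty^2.$$
Consequently,
$$|\Delta|\le\sqrt{j\bar v}+\tfrac12j\|u\|_\infty. \tag{12}$$

Now put $P^i=S(h+\frac iN(h'-h))$ for $0\le i\le N$. Let $j_i$ be the symmetrized KL divergence between $P^{i-1}$ and $P^i$. These laws have the same $X$-marginal. Apply (12) to their conditional laws and integrate. The chain rule, Cauchy–Schwarz and (11) give
$$|\langle u,P^i-P^{i-1}\rangle|\le\sqrt{\varepsilon\Gamma j_i}+\tfrac12j_i\|u\|_\infty.$$
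Write $J=\langle h'-h,P^N-P^0\rangle$. By (10), $\sum_ij_i=J/(N\varepsilon)$. Summing over $i$ therefore gives
$$|\langle u,P^N-P^0\rangle|\le\sqrt{\Gamma J}+\frac{J\|u\|_\infty}{2N\varepsilon}.$$
Let $N\to\infty$, and then take the supremum over $u$. This proves (7).

The formula $\mathrm{Var}(Z)=\frac12\mathbb E|Z-Z'|^2$, with $Z'$ an independent copy, shows that $1$-Lipschitz maps do not increase variance. It thus remains to bound $\mathbb E\,\mathrm{Var}(Y\mid X)$ in Setting F, and $\sup_t\mathbb E\,\mathrm{Var}(\omega_t\mid X)$ in Setting J, by $\varepsilon\Gamma$.

### A.3 Proof of Proposition 1: Fixed Paths

Under $S(h)$, the law of $Y$ given $X=x$ is
$$P_x(dy)\propto e^{(g(y)+h(x,y)-c(x,y))/\varepsilon}\mu_1(dy).$$
Since $\mathcal Y$ is compact, normalizability for one $x$ implies $e^{g/\varepsilon}\in L^1(\mu_1)$. The formula therefore defines $P_x$ for every $x\in\mathbb R^d$. We write $\mathbb E_x$ and $\mathrm{Var}_x$ for its mean and variance.

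Let $\bar y(x)=\mathbb E_xY$. Differentiation under the integral gives $\varepsilon\nabla\bar y=\mathrm{Cov}_x(Y,\Xi)$, which is bounded. By (5),
$$\varepsilon\,\mathrm{div}\,\bar y(x)=\frac12\iint(y-y')\cdot\big(\Xi(x,y)-\Xi(x,y')\big)P_x(dy)P_x(dy')\ge\sigma\,\mathrm{Var}_x(Y). \tag{13}$$
We have $\|\nabla\mu_0\|_{L^1}\le\sqrt I$, so integration by parts is justified. It gives
$$\int\mathrm{div}\,\bar y\,d\mu_0=\mathbb E\big[-\nabla\log\mu_0(X)\cdot Y\big]\le M.$$
Hence $\mathbb E\,\mathrm{Var}(Y\mid X)\le\varepsilon M/\sigma$. □

### A.4 Proof of Proposition 1: Optimized Paths

Put $U_t=V+h_t$. Given $X=x$, the law of $(Y,\beta)$ has density proportional to
$$\exp\Big(\frac1\varepsilon\Big[x\cdot Y+\int_0^1U_t\big((1-t)x+tY+\sqrt\varepsilon\beta_t\big)dt\Big]\Big) \tag{14}$$
with respect to the product of $e^{(g(y)-|y|^2/2)/\varepsilon}\mu_1(dy)$ and the bridge law. As in Appendix A.3, this defines a law for every $x$. The exponent grows at most linearly in $\|\beta\|_\infty$, which justifies the differentiations below.

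**Initial momentum.** The $x$-gradient of the bracket in (14) is the bounded vector
$$\xi=Y+\int_0^1(1-t)\nabla U_t(\omega_t)\,dt.$$
Differentiating its conditional mean gives
$$\mathrm{div}\,\mathbb E_x\xi=\frac{\mathrm{Var}_x(\xi)}\varepsilon+\mathbb E_x\int_0^1(1-t)^2\Delta U_t(\omega_t)\,dt\ge\frac{\mathrm{Var}_x(\xi)}\varepsilon-\frac{d\kappa}3. \tag{15}$$
Integrate by parts against $\mu_0$ and use $|\xi-Y|\le L$. This gives
$$\mathbb E\,\mathrm{Var}(\xi\mid X)\le\varepsilon\big(M+L\sqrt I+d\kappa/3\big). \tag{16}$$

**Noise along the path.** Let $G(s,t)=\min(s,t)-st$, and define
$$N_s=\sqrt\varepsilon\,\beta_s-\int_0^1G(s,t)\nabla U_t(\omega_t)\,dt.$$
Let $\partial_{s,i}$ denote differentiation in $\beta$ in the direction $G(s,\cdot)e_i$. Under the bridge law, Gaussian integration by parts reads $\mathbb E[\beta^i_s\Psi]=\mathbb E[\partial_{s,i}\Psi]$. Taking $\Psi$ to be $N_s^i$ times the weight (14) yields $\mathbb E_x[(N_s^i)^2]=\sqrt\varepsilon\,\mathbb E_x[\partial_{s,i}N_s^i]$. Since $\int_0^1G(s,t)^2dt=s^2(1-s)^2/3$, we obtain
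$$\mathbb E_x|N_s|^2=\varepsilon\Big(d\,G(s,s)-\mathbb E_x\int_0^1G(s,t)^2\Delta U_t(\omega_t)\,dt\Big)\le\varepsilon d\Big(\frac14+\frac\kappa{48}\Big). \tag{17}$$

**Propagation in time.** The identity $G(s,t)=s(1-t)-(s-t)_+$ gives
$$\omega_s=(1-s)X+s\xi+N_s-\int_0^s(s-t)\nabla U_t(\omega_t)\,dt.$$
The quantity $[Z]=(\mathbb E\,\mathrm{Var}(Z\mid X))^{1/2}$ is a seminorm. It vanishes on functions of $X$ and satisfies $[\nabla U_t(\omega_t)]\le\kappa[\omega_t]$. With $A=[\xi]+\sup_s[N_s]$, we get
$$[\omega_s]\le A+\kappa\int_0^s(s-t)[\omega_t]\,dt.$$
The function $s\mapsto[\omega_s]$ is bounded by (17) and the bound on $\nabla U$. Iterating the inequality therefore gives $[\omega_s]\le A\cosh(\sqrt\kappa\,s)$. By (16) and (17),
$$A^2\le2\varepsilon\big(M+L\sqrt I+d(1+\kappa)/2\big).$$
Thus $[\omega_s]^2\le\varepsilon\Gamma$. □

### A.5 Proof of Theorem 1

Convexity of $\mathcal H$ gives $h_k\in\mathcal H$ for all $k$. Put $\delta_k=P_{k+1}-P_k$ and $J_k=\langle h_{k+1}-h_k,\delta_k\rangle$. By (4) and (7),
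$$\langle r_k,\delta_k\rangle=-J_k/\alpha,\qquad \|\delta_k\|_*^2\le\Gamma J_k,\qquad r_{k+1}=(1-\alpha)r_k-Q\delta_k. \tag{18}$$

**Part (a).** By (10), $\varepsilon\,\mathrm{KL}(P_{k+1}\mid P_k)\le J_k$. Hence (6), (9) and (18) give
$$F(P_{k+1})-F(P_k)\le J_k-J_k/\alpha+\tfrac12\varrho_-J_k=-(\gamma-\varrho_-/2)J_k. \tag{19}$$
Convexity of the squared seminorm gives
$$\|r_{k+1}\|^2\le(1-\alpha)\|r_k\|^2+\ell^2\Gamma J_k/\alpha.$$
Multiply this by $\lambda\Gamma$ and add (19). The terms in $J_k$ cancel, which proves the inequality for $E_k$.

On finite supports we conclude as CCB does. The fields $h_k$ are bounded, so every iterate satisfies $P_{ij}P_{i'j'}\ge e^{-C}P_{ij'}P_{i'j}$. Summing over $i',j'$ bounds all entries below. Thus the iterates stay in a compact set near which $F$ is analytic. By (10), (19) and Pinsker's inequality, each step decreases $F$ by at least a fixed positive multiple of $\|\delta_k\|_1^2$. Modulo row and column terms, the gradient of $F$ at $P_{k+1}$ is
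$$-\tau^{-1}\log(P_{k+1}/P_k)-Q\delta_k=O(\|\delta_k\|_1).$$
For an analytic function, a relatively compact sequence with these sufficient-decrease and relative-error properties converges to a critical point (Attouch et al., 2013, Theorem 2.9). We apply this on the affine space of the marginal constraints.

**Part (b).** Let $P^\star$ be a minimizer, so that $P^\star=S(QP^\star)$ by Appendix A.1. Put $\delta=P-P^\star$ and
$$J=\langle h-QP^\star,\delta\rangle=\langle r,\delta\rangle+\langle Q\delta,\delta\rangle.$$
By (6) and (7),
$$\Gamma^{-1}\|\delta\|_*^2\le J\le\|r\|\|\delta\|_*+\ell_+\|\delta\|_*^2.$$
Hence $\|\delta\|_*\le\Gamma\|r\|/(1-\varrho_+)$, and the right-hand side above is at most $\Gamma\|r\|^2/(1-\varrho_+)^2$. This right-hand side also bounds $\varepsilon\,\mathrm{KL}(P\mid P^\star)$ by (10), and $F(P)-F(P^\star)$ by (9). This proves (8).

Any KKT point $P$ has $r=0$ for $h=QP$, so (8) forces $P=P^\star$. Finally, (8) gives $E_k\le(\lambda+(1-\varrho_+)^{-2})\Gamma\|r_k\|^2$. Together with (a), this proves the rate.

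**Part (c).** By (6) and (7), $\|\delta_k\|_*\le\Gamma\alpha\|r_k\|$. The last identity in (18) then gives $\|r_{k+1}\|\le(1-\alpha+\alpha\varrho)\|r_k\|$. □

### A.6 Proof of Theorem 2

The distance $\mathsf d(P,P')$ is a seminorm of $P-P'$, and it is at most $\|P-P'\|_*$. Even when the marginals differ, the assumptions on $Q$ give
$$\|Q(P-P')\|\le\bar\ell\,\mathsf d(P,P'),\qquad |\langle Q(P-P'),P''-P'''\rangle|\le\bar\ell\,\mathsf d(P,P')\,\mathsf d(P'',P'''). \tag{20}$$

**Stability of the entropic plan.** We first prove that, for $h\in\mathcal H$,
$$\mathsf d\big(\widehat S(h),S(h)\big)\le C\sqrt w. \tag{21}$$
Adding a function of $X$ to $h-c$ changes neither plan. In Setting F, subtract $(h-c)(X,y_0)$ for a fixed $y_0\in\mathcal Y$. In Setting J, add $|X|^2/2$. The resulting function $H$ is $C$-Lipschitz in $X$, with $Y$ and $\beta$ held fixed. Define
$$\Lambda(u)=\max_{P\text{ feasible}}\big\{\langle H+u,P\rangle-\varepsilon\,\mathrm{KL}(P\mid P^{\rm ref})\big\},$$
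and define $\widehat\Lambda$ likewise.

Replace $X$ by $\widehat X$, drawn from an optimal $W_1$ coupling conditionally on $X$, and keep $Y$ and $\beta$. This Markov kernel sends $P^{\rm ref}$ to $\widehat P^{\rm ref}$, so it does not increase the entropy term. The same construction works in reverse. Therefore $|\widehat\Lambda(u)-\Lambda(u)|\le Cw$ whenever $u$ is $1$-Lipschitz in $X$.

Let $0<s\le1$. We smooth the test functions that determine $\mathsf d$.

- In Setting F, let $u$ be $1$-Lipschitz. Let $u^s$ be its convolution in $x$ with a Gaussian of scale $2s/\sigma$. Then $|u-u^s|\le2s\sqrt d/\sigma$, and $s\nabla_xu^s$ is $(\sigma/2)$-Lipschitz in $y$. So $h+su^s$ satisfies (5) with constants $\sigma/2$ and $D+\sigma R$.
- In Setting J, let $u=\int_0^1a_t\varphi_t(\omega_t)dt$. Here $\varphi_t$ is $1$-Lipschitz, $a_t\ge0$, $\int a_t^2dt\le1$, and both are piecewise constant in $t$. These tests determine $\mathsf d$ because time marginals are $W_1$-continuous. Define $u^s$ by Gaussian smoothing of $\varphi_t$ at scale $sa_t$. Then $|u-u^s|\le s\sqrt d$, and $h+su^s$ lies in the class with constants $L+1$ and $\kappa+1$.

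In both cases $\|u^s\|\le1$, and Proposition 1 applies to the enlarged class with a constant $\Gamma'\le C$. Optimality of $\widehat S(h)$ and of $S(h+su^s)$ gives
$$\begin{aligned}
s\langle u^s,\widehat S(h)\rangle&\le\widehat\Lambda(su^s)-\widehat\Lambda(0)\le\Lambda(su^s)-\Lambda(0)+Cw\\
&\le s\langle u^s,S(h+su^s)\rangle+Cw\le s\langle u^s,S(h)\rangle+\Gamma's^2+Cw.
\end{aligned}$$
Thus $\langle u,\widehat S(h)-S(h)\rangle\le C(s+w/s)$. Taking $s=\sqrt w$ proves (21); the case $w=0$ is trivial.

**Part (a).** Put $h=Q\widehat P$, so that $\widehat P=\widehat S(h)$. By (20) and (21), $\|h-QS(h)\|\le C\sqrt w$. Then (8) and (21) give $\mathsf d(\widehat P,P^\star)\le C\sqrt w$. This also applies to a global minimizer $\widehat P^\star$ of $\widehat F$. With $\delta=\widehat P-\widehat P^\star$, (9) and (20) give
$$\widehat F(\widehat P)-\widehat F(\widehat P^\star)\le\tfrac12\langle Q\delta,\delta\rangle\le Cw.$$

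**Part (b).** Write $h_k=Qm_k$ as in Section 2.3, with $m_0=\widehat P^{\rm ref}$. We have $\mathsf d(m_0,P^\star)\le C$. In Setting F this follows from $|Y|\le R$ and $w\le1$. In Setting J it follows because $\omega_t-(1-t)X$ is bounded in $L^2$ under both laws, by (17) and $\nu\le1$.

Put $e_k=\|h_k-QP^\star\|$, so $e_0\le C$. By (7), (20) and (21),
$$e_{k+1}\le q\,e_k+C\alpha\sqrt w,\qquad \mathsf d(\widehat P_k,P^\star)\le\Gamma e_k+C\sqrt w.$$
Since $1-q=\alpha(1-\varrho)$, we get $\mathsf d(\widehat P_k,P^\star)\le C(q^k+\sqrt w)$. The averages $m_k$ obey a bound of the same form, because
$$\alpha\sum_{j<k}(1-\alpha)^{k-1-j}q^j\le q^k/\varrho.$$
With $\delta=\widehat P_k-\widehat P^\star$, part (a), (9) and (20) now give
$$\widehat F(\widehat P_k)-\widehat F(\widehat P^\star)\le\langle Q(m_k-\widehat P_k),\delta\rangle+\tfrac12\langle Q\delta,\delta\rangle\le C(q^{2k}+w).$$

**Part (c).** The conditional laws $\widehat P_x$ of $\widehat S(h)$ are defined for every $x$, and they still satisfy (13) or (15). The $x$-gradient of their log-density is bounded by $C/\varepsilon$. Hence $x\mapsto\widehat P_x$ is $(C/\varepsilon)$-Lipschitz in total variation.

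Let $v(x)$ be $\mathrm{Var}_x(Y)$ in Setting F and $\mathrm{Var}_x(\xi)$ in Setting J. Both vectors are bounded and Lipschitz in $x$, so $v$ is $(C/\varepsilon)$-Lipschitz. Therefore
$$\int v\,d\widehat\mu_0\le\int v\,d\mu_0+Cw/\varepsilon.$$
Under $\mu_0(dx)\widehat P_x$, the law of $Y$ is within $Cw/\varepsilon$ of $\mu_1$ in total variation. We can thus change $Y$ on an event of probability at most $Cw/\varepsilon$ so that it has law $\mu_1$. By Cauchy–Schwarz,
$$\mathbb E\big[-\nabla\log\mu_0(X)\cdot Y\big]\le M+C\sqrt{w/\varepsilon}.$$
Now integrate (13) or (15) against $\mu_0$. It follows that $\varepsilon^{-1}\int v\,d\widehat\mu_0$ exceeds the earlier bound by at most $C(\sqrt{w/\varepsilon}+w/\varepsilon^2)$. The remaining steps of Appendices A.2–A.4 use no regularity of the source. □

### A.7 Proof of Proposition 2

Write $\zeta=\tanh x_2$, and let $P_\theta$ be the entropic plan for the cost $\frac12|x-y|^2-\theta\phi$. By symmetry, the target potential is constant. Thus
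$$\mathbb E[y_1\mid x]=\tanh\frac{x_1+\theta\zeta}\varepsilon,\qquad \psi(\theta):=\langle\phi,P_\theta\rangle=\mathbb E\Big[\zeta\tanh\frac{x_1+\theta\zeta}\varepsilon\Big].$$
The function $\psi$ is odd, increasing and bounded. Its slope at zero is
$$\chi=\mathbb E[\zeta^2]\int_{\mathbb R}\tfrac12e^{-\varepsilon|t|}\operatorname{sech}^2t\,dt,$$
which tends to $1$ as $\varepsilon\to0$ and $T\to\infty$. The update (4) becomes
$$\theta_{k+1}=(1-\alpha)\theta_k+\alpha\big(b+a\psi(\theta_k)\big). \tag{22}$$

**Parts (a) and (c).** For $b=0$, the point $\theta=0$ is fixed, and it gives the unique KKT point by Theorem 1(b). The derivative of (22) there is $1-\alpha(1-a\chi)$. For $a<0$, this is below $-1$ exactly when $|a|\chi>1+2\gamma$, which is the condition in (c).

The laws $(1+t\phi)\mu_0\otimes\mu_1$ are feasible for $|t|<1$. Along them, the second derivative of $F$ at $t=0$ is $\varepsilon\,\mathbb E\zeta^2-a(\mathbb E\zeta^2)^2$. It is negative when $a>0$ and $\varepsilon$ is small.

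**Part (b).** Choose $\bar\theta>0$ with $a\psi(\bar\theta)>\bar\theta$, and then choose $0<b<a\psi(\bar\theta)-\bar\theta$. The half-line $\theta\le-\bar\theta$ is invariant under (22). It contains the start given by $h_0=QP_{-\bar\theta}$. The update map is increasing and the orbit is bounded, so the orbit converges. Its limit is a KKT point $P$ with $\langle\phi,P\rangle<0$.

Reflecting $x_2$ preserves the marginals, the entropy, the quadratic cost and the interaction term, while it changes the sign of $\langle\phi,P\rangle$. Since $b>0$, the reflection strictly decreases $F$.

**Part (d).** Obtain $\widehat\mu_0$ by moving every $x_1\in[-t,t]$ to $0$, where $0<t\le1$. Then $0<w\le t^2/2$. The formulas for the plans $\widehat P_\theta$ and for $\widehat\psi$ remain valid, and the plan with $\theta=0$ is a KKT point. By (9) and (10),
$$\widehat F(\widehat P_\theta)-\widehat F(\widehat P_{\theta=0})\le\theta\widehat\psi(\theta)-\tfrac a2\widehat\psi(\theta)^2.$$
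Take $\theta=\sqrt\varepsilon$ and let $\varepsilon\to0$. Dominated convergence gives $\widehat\psi(\theta)\to(1-e^{-t})\mathbb E|\zeta|$. The optimality gap of this KKT point therefore has lower limit at least
$$\tfrac a2(1-e^{-t})^2(\mathbb E|\zeta|)^2\ge\tfrac a4(\mathbb E|\zeta|)^2\,w.$$
This proves the claim with $c_0=a(\mathbb E|\zeta|)^2/8$. □
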